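\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\transp}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Least Favourable Distributions and the Best Constant for the $\ell_1$ Deviation of Multinomial and Dirichlet Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best constant in the $\ell_1$ concentration inequality for Multinomial and Dirichlet vectors on $S$ symbols is $(1+o(1))\,2^S/(\sqrt{8\pi S}\ln S)$. For large $S$, the uniform distribution is exactly least favourable in the Gaussian limit down to error probability $S^{-(2+o(1))S}$, where the worst case jumps to a distribution with two heavy atoms.
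\end{abstract}

\section{Problem Formulation}
Let $\Delta^S$ be the set of probability vectors on $[S]=\{1,\dots,S\}$ and let $u$ be the uniform one. For $p\in\Delta^S$, let either $\wh p_n\sim\frac1n\textit{Multinomial}(n,p)$ or $\wh p_n\sim\textit{Dirichlet}(np)$. All our lemmas and theorems hold for each of the two models. We study the tail
\begin{equation}
F_n(p,t):=\PP\big(\sqrt n\,\|\wh p_n-p\|_1\ge t\big),\qquad t>0 .
\end{equation}
By the central limit theorem, $F_n(p,t)\to F_\infty(p,t):=\PP(\|X\|_1\ge t)$ as $n\to\infty$, where $X\sim\mathcal N(0,\operatorname{diag}(p)-pp^\transp)$.

The standard distribution-free bound is a union bound over the subsets of $[S]$. With $2^S$ in place of $2^S-2$, it is the Bretagnolle--Huber--Carol inequality \citep[Prop.~A.6.6]{vdvw}.
\begin{proposition}{\citep{weissman}}\label{prop:weissman}
In the multinomial model, $F_n(p,t)\le(2^S-2)e^{-t^2/2}$ for all $n$, $p$ and $t>0$.
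\end{proposition}
The same bound follows in the Dirichlet model from the sub-Gaussianity of Beta variables \citep{marchal}. The exponent $t^2/2$ is optimal \citep{bhk}. \citet{mardia} obtain an $n$-dependent prefactor that is smaller when $n$ is at most of order $S$. The bound $e^{-(t-\sqrt S)^2/2}$ of \citet{bk}, valid for $t\ge\sqrt S$, is better for $t$ near $\sqrt S$. Neither result lowers the constant that is valid for all $n$ and $t$.

In the other direction, Qian, Fruit, Pirotta and Lazaric ruled out a dimension-free inequality by analysing the single case $p=u$, $n=\infty$. In our normalization their result reads as follows.
\begin{proposition}{\citep{qian}}\label{prop:qian}
For $\delta\in(0,1)$ and $p=u$,
\[
\PP\Big(\|X\|_1\ge\sqrt{2(S-1)/\pi}-\sqrt{2\ln(2/\delta)}\Big)\ge1-\delta .
\]
\end{proposition}

\textit{Is this example the worst one?}
The uniform distribution maximizes $\EE\|X\|_1=\sqrt{2/\pi}\sum_i\sqrt{p_i(1-p_i)}$, but confidence sets depend on quantiles. We ask at which levels $t$ it maximizes the tail, and whether it determines the best constant in Prop.~\ref{prop:weissman},
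\begin{equation}
C_S:=\sup_{n\ge1,\ p\in\Delta^S,\ t>0}e^{t^2/2}F_n(p,t).
\end{equation}
This is the $\ell_1$ counterpart of the constant found by \citet{massart} for the Kolmogorov distance.

We find the worst-case tail over all $n$ and $p$, up to a factor $1+o(1)$, for all $t^2\ge2S\ln S$ (Thm.~\ref{thm:tail}). We deduce that $C_S\sim2^S/(\sqrt{8\pi S}\ln S)$, a value attained asymptotically by the example of Prop.~\ref{prop:qian} (Thm.~\ref{thm:constant}). For large $S$, we then show that $u$ is the unique maximizer of $F_\infty(\cdot,t)$ from the centre of the distribution up to $t^2=(4+o(1))S\ln S$, and is not a maximizer afterwards (Thm.~\ref{thm:exact}).

The closest question that we know of is that of \citet{cohen}, who maximize the limiting quantiles of the Wasserstein distance on $[0,1]$. Their extremal measures mix the uniform law with atoms at the two endpoints. In that problem the geometry singles out two points, whereas ours is invariant under all permutations of the symbols. Stochastic comparisons for weighted sums of \emph{independent} positive variables are given by \citet{yu}. They do not cover the constraint $\sum_iX_i=0$, which is what causes the transition.

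\textit{Notation.}
We write $L=\ln S$ and $\tau=t^2/S$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bPhi$. Unless stated otherwise, limits are taken along arbitrary sequences with $S\to\infty$, in which $n$, $p$ and $t$ may vary. The constants $c,C>0$ depend at most on the parameter $\eta$ used below.

\section{Theoretical Analysis (the finite-sample case)}\label{sec:finite}
The norm $\|\wh p_n-p\|_1$ equals $\sigma^\transp(\wh p_n-p)$, where $\sigma$ is the sign pattern of $\wh p_n-p$. A given pattern can contribute about $\bPhi(t)$ to the tail. To do so, it must split the mass of $p$ almost evenly, and the cells must be heavy enough to follow their prescribed signs. The worst case is a compromise between these two requirements. For $\sigma$ uniform on $\{\pm1\}^S$, define
\[
R_n(p,t):=\frac{F_n(p,t)}{2^S\bPhi(t)},\qquad Q_h(p,t):=\EE\exp\Big(-\tfrac12\big(t\,\sigma^\transp p+h\big)^2\Big).
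\]
For $\gamma\in(0,1)$, call cell $i$ \emph{$\gamma$-light} if $t^2p_i\le2(1-\gamma)L$.

\begin{lemma}\label{lem:upper}
Let $S$ be large, $t\ge\sqrt S$, $1\le n\le\infty$ and $p\in\Delta^S$.
\begin{enumerate}
\item[(a)] There is $h\in[0,C\sqrt{\ln t}]$ such that $R_n(p,t)\le Q_h(p,t)+CS^{-1/4}$.
\item[(b)] If at least $\gamma S$ cells are $\gamma$-light and $S\ge S_0(\gamma)$, then $R_n(p,t)\le S^{-1/4}$.
\end{enumerate}
\end{lemma}

The Gaussian limit gives a converse.

\begin{lemma}\label{lem:lower}
For all $S\ge2$, $t\ge2$ and $p\in\Delta^S$ with positive entries,
\[
R_\infty(p,t)\ge\bigg(1-\sum_{i=1}^S\bPhi\Big(\frac{t\sqrt{p_i}}{1+t^{-3/4}}\Big)\bigg)Q_0(p,t)-\frac Ct .
\]
\end{lemma}

What remains is a Littlewood--Offord problem: make $\sigma^\transp p$ as concentrated as possible while keeping most entries above $2L/t^2$. One candidate is $u$. The other puts all the spare mass in two equal cells, which cancel for half of the patterns:
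\[
p^\star:=\Big(\frac12-\frac{(S-2)L}{t^2},\ \frac12-\frac{(S-2)L}{t^2},\ \frac{2L}{t^2},\ \dots,\ \frac{2L}{t^2}\Big).
\]
The two candidates lead to the values $M_1$ and $M_2$ below:
\begin{equation}\label{eq:M}
M_1:=\frac1{\sqrt\tau},\quad M_2:=\frac1{2\sqrt{1+4L^2/\tau}},\quad M:=\max\{M_1,M_2\},\qquad \frac{M_1^2}{M_2^2}=\frac4\tau+\frac{16L^2}{\tau^2}.
\end{equation}
Write $p^\downarrow$ for the decreasing rearrangement of $p$.

\begin{lemma}\label{lem:LO}
Let $\tau\ge L$ and $h=o(t)$. Suppose that, for every fixed $\gamma$, fewer than $\gamma S$ cells are $\gamma$-light once $S$ is large. Then $Q_h(p,t)\le(1+o(1))M$. If also $Q_h(p,t)\ge(1-o(1))M$, then for fixed $\eta>0$
\begin{equation}\label{eq:stability}
\|p-u\|_1\to0\ \text{ if }\tau\le(4-\eta)L,\qquad\|p^\downarrow-p^\star\|_1\to0\ \text{ if }\tau\ge(4+\eta)L .
\end{equation}
\end{lemma}

The three lemmas identify the worst-case tail and the distributions that attain it.

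\begin{theorem}\label{thm:tail}
As $S\to\infty$, uniformly over $t^2\ge2S\ln S$,
\[
\sup_{n,\,p}F_n(p,t)=(1+o(1))\;2^S\,\bPhi(t)\,\max\bigg\{\frac{\sqrt S}t,\ \frac{t}{2\sqrt{t^2+4S\ln^2S}}\bigg\}.
\]
Up to a factor $1+o(1)$, the supremum is attained at $n=\infty$, by $u$ if $t^2\le4S\ln S$ and by $p^\star$ if $t^2\ge4S\ln S$. Every sequence $(n,p)$ that attains it up to such a factor satisfies Eq.~\ref{eq:stability}.
\end{theorem}

Optimizing over $t$ gives the sharp form of Prop.~\ref{prop:weissman}.

\begin{theorem}\label{thm:constant}
As $S\to\infty$,
\[
C_S=(1+o(1))\,\frac{2^S}{\sqrt{8\pi S}\,\ln S}.
\]
This value is attained asymptotically by $p=u$, $n=\infty$ and $t=\sqrt{2S\ln S}$.
\end{theorem}

The base $2$ of the union bound is therefore optimal, and the bound loses a factor asymptotic to $\sqrt{8\pi S}\ln S$. Of this, $\sqrt{2\pi}\,t=\sqrt{4\pi S\ln S}$ is the familiar missing factor in Hoeffding's inequality \citep{talagrand}. The remaining $\sqrt{2\ln S}$ comes from unbalanced sign patterns.

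\section{Theoretical Analysis (the asymptotic case)}\label{sec:asymptotic}
We now take $n=\infty$, as in Prop.~\ref{prop:qian}, and look for the exact maximizer. One exists because $F_\infty(\cdot,t)$ is continuous. We first show that any maximizer is close to $u$, and then that averaging two unequal entries would improve it. Fix $\eta\in(0,1)$. In the three lemmas below,
\begin{equation}\label{eq:range}
\sqrt{2S/\pi}-2/\eta\ \le\ t\ \le\ \sqrt{(4-\eta)S\ln S}.
\end{equation}

Following the method of \citet{bahadur}, we combine exponential tilting with a local limit theorem. For $z\ge0$, let $\xi_z$ be $\mathcal N(z,1)$ conditioned to be positive. Its mean is $m(z)=z+\varphi(z)/\Phi(z)$, its variance is $m'(z)\in[c,1]$, and $\EE\xi_z^2=1+zm(z)$. Let $x$ be the smallest number with $x\ge S^{-1/2}$ and $\sqrt S\,m(x)\ge t$. Set $\lambda=x\sqrt S$, $s_1^2=\operatorname{Var}\xi_x$ and $s_2^2=\EE\xi_x^2$. For large $S$,
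\begin{equation}\label{eq:params}
1\le\lambda\le t,\qquad1\le s_2\le C(1+x)\le C\sqrt L,\qquad0\le\sqrt S\,m(x)-t\le C,
\end{equation}
and $\sqrt S\,m(x)=t$ if $\lambda>1$.

Let $G_i\sim\mathcal N(0,p_i)$ be independent. For $I\subseteq[S]$, put $N_I=\sum_{i\in I}|G_i|$ and $T_I=\sum_{i\in I}G_i$. Let $\tP$ be the law with density proportional to $e^{\lambda N_{[S]}}$ with respect to $\PP$. Under $\tP$ the $G_i$ are independent and symmetric, with $|G_i|\sim\sqrt{p_i}\,\xi_{\lambda\sqrt{p_i}}$. Write $m_I=\tE N_I$. Call a sequence of sets $I$ \emph{regular} if $|I|/S\to1$ and $\max_{i\in I}|Sp_i-1|\to0$. By Markov's inequality, regular sets exist whenever $\|p-u\|_1\to0$.

\begin{lemma}\label{lem:llt}
Let $I$ be regular. Under $\tP$, the law of $(N_I,T_I)$ is $f(z,v)\,dz\,dv+\nu$ with $f,\nu\ge0$, where the mass of $\nu$ and the density of its second marginal are at most $e^{-cS}$. The function $f$ is $C^2$ and even in $v$, and for $j=0,1,2$
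\[
\sup_{z,v}\Big|s_1s_2^{1+j}\,\partial_v^jf(z,v)-\varphi\Big(\frac{z-m_I}{s_1}\Big)\varphi^{(j)}\Big(\frac v{s_2}\Big)\Big|\to0 .
\]
\end{lemma}

For a maximizer, the cells outside $I$ cannot disturb this approximation much.

\begin{lemma}\label{lem:local}
Let $p$ maximize $F_\infty(\cdot,t)$. Then $\|p-u\|_1\to0$. For every regular $I$, we have $T_{I^c}/s_2\to0$ in $\tP$-probability, and $\tP(|N_{I^c}+m_I-t|\le C)\ge c$ for large $S$.
\end{lemma}

Averaging $p_1$ and $p_2$ removes the correlation between $G_1+G_2$ and $G_1-G_2$ and keeps their marginal laws. We control its effect by the inequality of \citet{sidak}, together with the concavity in $v$ that the previous lemmas provide.

\begin{lemma}\label{lem:average}
Suppose that $p\ne u$ satisfies the conclusions of Lem.~\ref{lem:local}. For large $S$, there are two entries of $p$ whose replacement by their average strictly increases $F_\infty(p,t)$.
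\end{lemma}

\begin{theorem}\label{thm:exact}
Fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] For $S\ge S_0(\eta)$ and every $t$ in the range of Eq.~\ref{eq:range}, $u$ is the unique maximizer of $F_\infty(\cdot,t)$.
\item[(b)] Uniformly over $t^2\ge(4+\eta)S\ln S$, every maximizer satisfies $\|p^\downarrow-p^\star\|_1\to0$. In particular, for large $S$ it has two entries larger than $1/4$.
\item[(c)] For each fixed $S\ge3$, $u$ is not a maximizer once $t$ is large enough.
\end{enumerate}
\end{theorem}

To translate this into confidence levels, define $t_\delta$ by $F_\infty(u,t_\delta)=\delta$. If $S$ is large and $S^{-(2-\eta)S}\le\delta\le1-\eta$, Props.~\ref{prop:weissman} and~\ref{prop:qian} place $t_\delta$ in the range of Eq.~\ref{eq:range}. Hence $t_\delta$, the quantile studied by \citet{qian}, is exactly the smallest $t$ for which the $\ell_1$ ball of radius $t/\sqrt n$ has limiting coverage at least $1-\delta$ for every $p$. For $\delta\le S^{-(2+\eta)S}$, Thm.~\ref{thm:tail} gives $t_\delta^2\ge(4+\eta)S\ln S$, so this radius is too small. At the transition, half of the total mass moves onto two symbols.

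We do not compute $S_0(\eta)$ or the rates of the $o(1)$ terms. Also, part (a) cannot hold for every finite $n$. In the multinomial model with $n=S$, Poisson approximation shows that $\|\wh p_n-p\|_1$ concentrates at $2/e\approx0.74$ for $p=u$. When half of the cells have mass $\frac1{2S}$ and half have mass $\frac3{2S}$, it concentrates at $\frac12e^{-1/2}+\frac94e^{-3/2}\approx0.81$.

\appendix
\section{Proofs for the finite-sample scenario}

\subsection{Proof of Lem.~\ref{lem:upper}}
We may assume $n<\infty$, since the case $n=\infty$ follows by taking a limit along which $h$ converges. Fix $\sigma\in\{\pm1\}^S$. Put $A=\{i:\sigma_i=1\}$, $b=\sigma^\transp p$, $q_0=p(A)=(1+b)/2$ and
\[
Y=\sqrt n\,\sigma^\transp(\wh p_n-p)=2\sqrt n\,(\wh p_n(A)-q_0).
\]
Let $E_\sigma$ be the event that $\{i:\wh p_{n,i}>p_i\}=A$. Then
\begin{equation}\label{eq:decomp}
F_n(p,t)=\sum_\sigma\PP(Y\ge t,\ E_\sigma).
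\end{equation}
Patterns with $|b|=1$ have $Y=0$, and we discard them.

\textit{Part (a).} For $y\ge t$, write $\epsilon=y/\sqrt n$ and $q=q_0+\epsilon/2$. Let $\kl$ be the binary relative entropy. Set $\Lambda(y)=n\kl(q,q_0)$ in the multinomial model and $\Lambda(y)=n\kl(q_0,q)$ in the Dirichlet model, with $\Lambda(y)=\infty$ if $q>1$. Chernoff's bound gives $\PP(Y\ge y)\le e^{-\Lambda(y)}$. In the Dirichlet model it is applied to $(1-q)\Gamma_1-q\Gamma_2$, where $\Gamma_1,\Gamma_2$ are independent Gamma variables with shapes $nq_0$ and $n(1-q_0)$. We have
\[
\kl(q,q_0)=\int_0^\epsilon\frac{(\epsilon-z)\,dz}{1-(b+z)^2},\qquad\kl(q_0,q)=\int_0^\epsilon\frac{z\,dz}{1-(b+z)^2}.
\]
Bound $1/(1-(b+z)^2)$ below by $1+(b+z)^2$. The contribution of $(b+z)^2$ increases with $\epsilon$, so we may evaluate it at $y=t$. This gives
\begin{equation}\label{eq:rate}
\Lambda(y)\ge\frac{y^2}2+\frac{(tb+h_0)^2}2+\frac{t^4}{36n}\qquad(y\ge t),
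\end{equation}
where $h_0=t^2/(3\sqrt n)$ in the multinomial model and $h_0=2t^2/(3\sqrt n)$ in the Dirichlet model. The last term is the classical fourth-order correction to Pinsker's inequality \citep[see][]{bhk}.

Call $\sigma$ \emph{balanced} if the last two terms of Eq.~\ref{eq:rate} sum to at most $2\ln t$. If $\sigma$ is not balanced, then $\PP(Y\ge t)\le t^{-2}e^{-t^2/2}\le C\bPhi(t)/t$. For every $\sigma$, also $\PP(Y>t+1)\le C\bPhi(t)/t$. If no pattern is balanced, both claims follow, with $h=0$. Otherwise take $h=h_0$. Then $h\le C\sqrt{\ln t}$, and every balanced pattern satisfies
\begin{equation}\label{eq:balanced}
|b|+t/\sqrt n\le C\sqrt{\ln t}\,/\,t .
\end{equation}

Let $\sigma$ be balanced and $y\in[t,t+1]$. By Stirling's formula, the mass of $Y$ at $y$ (multinomial) and the density of $Y$ at $y$ (Dirichlet) are at most, respectively,
\[
\frac{e^{-\Lambda(y)}}{\sqrt{2\pi nq(1-q)}}\qquad\text{and}\qquad\frac{\sqrt{q_0(1-q_0)}}{2q(1-q)}\cdot\frac{e^{-\Lambda(y)}}{\sqrt{2\pi}}.
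\]
In the first case $Y$ lies on a lattice of mesh $2/\sqrt n$, on which $\frac2{\sqrt n}\sum_{y\ge t}\varphi(y)\le\bPhi(t)+\frac2{\sqrt n}\varphi(t)$. In both cases, Eqs.~\ref{eq:rate} and~\ref{eq:balanced} give
\begin{equation}\label{eq:window}
\PP(t\le Y\le t+1)\le(1+Ct^{-1/2})\,e^{-(tb+h)^2/2}\,\bPhi(t).
\end{equation}
Summing over $\sigma$ proves (a).

\textit{Part (b).} Let $\sigma$ be balanced, let $y\in[t,t+1]$ be a possible value of $Y$, and let $i\in A$ be $\gamma$-light. We claim that, for $S\ge S_0(\gamma)$,
\begin{equation}\label{eq:wrongsign}
\PP(\wh p_{n,i}\le p_i\mid Y=y)\ge S^{-1+\gamma/2}.
\end{equation}
This is trivial if $p_i=0$. Otherwise put $\mu=np_i$ and $\ell=\ln\frac{q-p_i}{q_0-p_i}$. Uniformly in these choices, $p_i\to0$, $\epsilon\to0$, $q_0\to\frac12$ and $n\to\infty$. Hence $\ell=(1+o(1))\epsilon$ and
\[
\mu\ell^2/2=(1+o(1))\,p_it^2/2\le(1-\gamma+o(1))L .
\]
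It is therefore enough to bound the probability below by $c\exp\big(-(1+o(1))\mu\ell^2/2-3\ell\sqrt\mu\big)$.

In the multinomial model, $n\wh p_{n,i}$ is conditionally $\textit{Binomial}(nq,\theta)$ with $\theta=p_i/q_0$. We compare it with $\textit{Binomial}(nq,\theta')$, where $\theta'=p_i/q$, whose mean is $\mu$. A $\textit{Binomial}(k,\theta')$ variable with $\theta'<1-1/k$ is at most its mean with probability above $1/4$ \citep{greenberg}. By Chebyshev's inequality, the second law thus gives mass at least $\frac14-\frac19$ to $[\mu-3\sqrt\mu,\mu]$. The log-likelihood ratio of the first law to the second at $j$ is
\[
-nq\kl(\theta',\theta)+(j-\mu)\ell=-(1+o(1))\mu\ell^2/2+(j-\mu)\ell ,
\]
which gives the required bound.

In the Dirichlet model, $\wh p_{n,i}$ is conditionally $q\Gamma/(\Gamma+\Gamma')$, for independent Gamma variables with shapes $\mu$ and $\mu'=n(q_0-p_i)\to\infty$. It is at most $p_i$ if $\Gamma'\ge\mu'$ and $\Gamma\le e^{-\ell}\mu$. The probability of the first event tends to $\frac12$. For the second, rescaling gives
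\[
\PP(\Gamma\le e^{-\ell}\mu)=\EE\big[e^{-\ell\mu+(1-e^{-\ell})\Gamma};\ \Gamma\le\mu\big]\ge e^{-\mu\ell^2/2-2\ell\sqrt\mu}\;\PP(\mu-2\sqrt\mu\le\Gamma\le\mu).
\]
The last probability is at least $\frac12-\frac14$, because the median of a Gamma law is below its mean \citep{chenrubin}. This proves Eq.~\ref{eq:wrongsign}.

Given $Y$, the vector $(\wh p_{n,i})_{i\in A}$ is a scaled multinomial or Dirichlet vector. Given one of its coordinates, the others form a vector of the same kind that is stochastically decreasing in that coordinate. By Chebyshev's association inequality and induction, the probability that several coordinates all exceed given thresholds is at most the product of the individual probabilities \citep[cf.][]{joagdev}. If $\mathcal L$ is the set of $\gamma$-light cells, we get
\[
\PP(E_\sigma\mid Y=y)\le(1-S^{-1+\gamma/2})^{|A\cap\mathcal L|}.
\]
Inserting this and Eq.~\ref{eq:window} in Eq.~\ref{eq:decomp} and averaging over $A$ yields
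\[
R_n(p,t)\le2\big(1-\tfrac12S^{-1+\gamma/2}\big)^{|\mathcal L|}+C/t\le2e^{-\gamma S^{\gamma/2}/2}+CS^{-1/2},
\]
which proves (b).\qed

\subsection{Proof of Lem.~\ref{lem:lower}}
The variable $Y=\sigma^\transp X$ is $\mathcal N(0,1-b^2)$, where $b=\sigma^\transp p$. Suppose that $|b|\le t^{-3/4}$. Then $t^2b^4\le1/t$, and the usual bounds on Mills' ratio give $\PP(Y\ge t)\ge(1-C/t)e^{-t^2b^2/2}\bPhi(t)$.

Given $Y=y\ge t$, the variable $\sigma_iX_i$ is Gaussian with mean $yp_i/(1+\sigma_ib)$ and variance at most $p_i$. So it is nonpositive with probability at most $\bPhi(t\sqrt{p_i}/(1+t^{-3/4}))$. Take a union bound over $i$, and sum the probabilities of the disjoint events $\{Y\ge t,\ \sigma_iX_i>0\text{ for all }i\}$. The omitted patterns contribute at most $e^{-\sqrt t/2}$ to $Q_0$.\qed

\subsection{Proof of Lem.~\ref{lem:LO}}
Put $a_i=tp_i$, $D=\{i:a_i\le1/L\}$ and $V=1+\sum_{i\in D}a_i^2$. For every real $\zeta$,
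\[
\Big|\prod_{i\in D}\cos(a_i\zeta)-e^{-(V-1)\zeta^2/2}\Big|\le\frac{2\zeta^2}{L^2}.
\]
This is trivial for $|\zeta|>L$. For $|\zeta|\le L$, the inequalities $-z^2/2-z^4\le\ln\cos z\le-z^2/2$ on $[-1,1]$ bound the left side by $e^{-(V-1)\zeta^2/2}(V-1)\zeta^4/L^2$. Since $e^{-z^2/2}$ is the characteristic function of a standard normal $\zeta$, we obtain, for all $p$, $t$ and $h$,
\begin{equation}\label{eq:Q}
Q_h=\frac1{\sqrt V}\,\EE\,e^{-W^2/(2V)}+O(L^{-2}),\qquad W:=h+\sum_{i\notin D}\sigma_ia_i .
\end{equation}
We also use the theorem of \citet{erdos}: a sum of $k$ numbers, each at least $a>0$, taken with independent uniform signs, falls in a given open interval of length $2a$ with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}\le k^{-1/2}$.

As $\tau\ge L$, we have $M\ge M_2\ge c/\sqrt L$. We may assume that $Q_h\ge M/2$, and then Eq.~\ref{eq:Q} gives $V\le CL$. Erd\H os' theorem, applied conditionally on the signs in $D$, gives $Q_h\le CL|D^c|^{-1/2}$. Hence $|D^c|\le CL^3$. Call $i$ \emph{heavy} if $a_i\ge L$. The cells of $D^c$ that are not heavy have total mass at most $CL^4/t=o(1)$.

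\textit{Case 1: no heavy cell.} Here $p(D)\to1$, and $V\ge\tau\,p(D)^2$ by Cauchy--Schwarz. So $Q_h\le(1+o(1))M_1+O(L^{-2})$.

\textit{Case 2: at least one heavy cell.} Erd\H os' theorem gives $\PP(|W|<L)\le\frac12$, and $\PP(|W|<L)\le\frac38$ if at least three cells are heavy. On $\{|W|\ge L\}$ we have $e^{-W^2/(2V)}\le e^{-cL}$. By hypothesis, $(1-o(1))S$ cells of $D$ have $a_i\ge(2-o(1))L/t$. So $V\ge1+(4-o(1))L^2/\tau$ and $Q_h\le(1+o(1))M_2$.

This proves the upper bound. Assume now that $Q_h\ge(1-o(1))M$.

If $\tau\le(4-\eta)L$, Eq.~\ref{eq:M} forces Case 1, with $V\le(1+o(1))\tau$. Thus $S\sum_{i\in D}p_i^2\le1+o(1)$ and
\[
\Big(\sum_{i\in D}|p_i-1/S|\Big)^2\le S\sum_{i\in D}p_i^2-2p(D)+1\le o(1).
\]
Since $p(D^c)$ and $u(D^c)$ tend to $0$, so does $\|p-u\|_1$.

If $\tau\ge(4+\eta)L$, Eq.~\ref{eq:M} forces Case 2, with at most two heavy cells and $V\le(1+o(1))(1+4L^2/\tau)$. Take $p=p^\downarrow$. Then $p(D)\le\sqrt{V/\tau}\le2L/\tau+o(1)$, so $p_1+p_2\ge1-2L/\tau-o(1)$. For all signs, $|W|\ge t(p_1-p_2-o(1))$. If $p_1-p_2$ did not tend to $0$, Eq.~\ref{eq:Q} would give $Q_h=O(L^{-2})$ along a subsequence, which is false. Hence $p_i\ge p_i^\star-o(1)$ for $i=1,2$. Together with the hypothesis on light cells, this gives $\|p-p^\star\|_1=2\sum_i(p_i^\star-p_i)^+\to0$.\qed

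\subsection{Proof of Thm.~\ref{thm:tail}}
The maximum in the statement is $M$. Consider any sequence with $\tau\ge L$ and $R_n(p,t)\ge L^{-2}$. By Lem.~\ref{lem:upper}(b), it satisfies the hypothesis of Lem.~\ref{lem:LO} on light cells. Since $M\ge c/\sqrt L$, Lem.~\ref{lem:upper}(a) and Lem.~\ref{lem:LO} give
\begin{equation}\label{eq:Rupper}
R_n(p,t)\le Q_h(p,t)+o(M)\le(1+o(1))M .
\end{equation}
They also give Eq.~\ref{eq:stability} when $R_n(p,t)\ge(1-o(1))M$. Sequences with $R_n<L^{-2}$ have $R_n=o(M)$.

For the lower bound, let $\tau\ge2L$. All entries of $u$ and $p^\star$ are at least $2L/t^2$, so the sum in Lem.~\ref{lem:lower} is at most $S\bPhi(\sqrt{2L}/(1+t^{-3/4}))=O(L^{-1/2})$. We evaluate $Q_0$ with Eq.~\ref{eq:Q}. For $p=u$ and $\tau\le4L$, we have $W=0$ and $V=1+\tau$, so $Q_0\sim M_1=M$. For $p=p^\star$ and $\tau\ge4L$, we have $\PP(W=0)=\frac12$ and $V\le1+4L^2/\tau$, so $Q_0\ge(1-o(1))M_2\ge(1-o(1))M$. Finally, $\sup_{n<\infty}F_n\ge F_\infty$.\qed

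\subsection{Proof of Thm.~\ref{thm:constant}}
The lower bound is Thm.~\ref{thm:tail} at $\tau=2L$. For the upper bound, the values $\tau\le1$ contribute at most $e^{S/2}$, which is negligible because $\sqrt e<2$. For $\tau\ge1$, the bound $\bPhi(t)\le\varphi(t)/t$ gives
\[
e^{t^2/2}F_n(p,t)\le\frac{2^S}{\sqrt{2\pi S}}\cdot\frac{R_n(p,t)}{\sqrt\tau}.
\]
Only sequences with $R_n\ge L^{-2}$ matter. For these, Lem.~\ref{lem:upper}(b) and $\sum_ip_i=1$ give $\tau\ge2(1-\gamma)^2L$ eventually, for every $\gamma$. So $\tau\ge(2-o(1))L$, and Eq.~\ref{eq:Rupper} yields
\[
\frac{R_n(p,t)}{\sqrt\tau}\le(1+o(1))\max\Big\{\frac1\tau,\ \frac1{2\sqrt{\tau+4L^2}}\Big\}\le\frac{1+o(1)}{2L}.
\]
This completes the proof.\qed

\section{Proofs for the asymptotic scenario}
The vector $G-T_{[S]}\,p$ has the law of $X$ and is independent of $T_{[S]}\sim\mathcal N(0,1)$. We identify it with $X$. Then $X=\EE[G\mid X]$, and $X$ has the law of $G$ given $T_{[S]}=0$.

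\subsection{Proof of Lem.~\ref{lem:llt}}
Under $\tP$, the signs of $(G_i)_{i\in I}$ are uniform and independent of the moduli. Let $\mathcal E$ be the event that each sign occurs at least $S/4$ times, and let $\nu$ be the part of the law that comes from $\mathcal E^c$. Its mass is at most $e^{-cS}$ by Hoeffding's inequality. The density of $\xi_z$ is at most $1$, so given the signs, $T_I$ has a density bounded by $C\sqrt S$. This proves the claims on $\nu$. The remaining part is symmetric in $v$, and we denote its Fourier transform by $\wh f(\alpha,\beta)$.

Uniformly in $i\in I$ we have $\lambda\sqrt{p_i}\sim x$. Hence $|G_i|$ and $G_i$, which are uncorrelated, have variances $(1+o(1))s_1^2/S$ and $(1+o(1))s_2^2/S$. Their third absolute central moments are at most $CS^{-3/2}$ and $Cs_2^3S^{-3/2}$. By Lyapunov's theorem, $((N_I-m_I)/s_1,T_I/s_2)$ tends in law to $\mathcal N(0,I_2)$. So $\wh f$, after centring and the substitution $(\alpha',\beta')=(s_1\alpha,s_2\beta)$, tends pointwise to $e^{-(\alpha'^2+\beta'^2)/2}$.

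On the disc $\alpha^2+\beta^2\le\sqrt S$, the quantity $(\alpha'^2+\beta'^2)/S$ tends to $0$ uniformly. A Taylor expansion of the characteristic function of each $(|G_i|,G_i)$ then gives
\begin{equation}\label{eq:inner}
|\wh f(\alpha,\beta)|\le e^{-c(\alpha'^2+\beta'^2)}+e^{-cS}.
\end{equation}
Next, the density of $\xi_z$ has total variation at most $2$ and is at least $\varphi(1)$ on $[z,z+1]$. Its characteristic function at $\theta$ is thus bounded in modulus by $2/|\theta|$, and by $1-c\theta^2$ for $|\theta|\le4$. So it is bounded by $(1+c\theta^2)^{-1/2}$, uniformly in $z\ge0$. Given the signs, positive cells are evaluated at frequency $\sqrt{p_i}(\alpha+\beta)$ and negative cells at $\sqrt{p_i}(\alpha-\beta)$. By the definition of $\mathcal E$, for all $\alpha,\beta$,
\begin{equation}\label{eq:outer}
|\wh f(\alpha,\beta)|\le\big(1+c(\alpha^2+\beta^2)/S\big)^{-S/8}.
\end{equation}
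In particular, a $C^2$ density $f$ exists for large $S$.

Now integrate against $(1+\beta'^2)\,d\alpha'd\beta'$. The term $e^{-cS}$ of Eq.~\ref{eq:inner} on the disc and the bound of Eq.~\ref{eq:outer} off the disc contribute at most $S^Ce^{-c\sqrt S}$. By dominated convergence, the transforms converge in $L^1$ for this weight. Fourier inversion gives the statement.\qed

\subsection{Proof of Lem.~\ref{lem:local}}
Write $N=N_{[S]}$ and $T=T_{[S]}$. The normalizing constant of $\tP$ is
\[
\cZ(p)=\EE e^{\lambda N}=2^Se^{\lambda^2/2}\prod_i\Phi(\lambda\sqrt{p_i}).
\]
Conditioning on $T=0$ gives $F_\infty(p,t)=\sqrt{2\pi}\,\cZ(p)e^{-\lambda t}J(p)$, where
\[
J(p)=\lim_{\epsilon\downarrow0}\frac1{2\epsilon}\,\tE\big[e^{-\lambda(N-t)};\ N\ge t,\ |T|\le\epsilon\big].
\]
Let $\Psi(d)=\int_0^\infty\lambda e^{-\lambda z}\varphi((z-d)/s_1)\,dz$, so that $\Psi\le\varphi(0)$. Whenever $I$ is regular, Lem.~\ref{lem:llt} gives
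\begin{equation}\label{eq:J}
\lambda s_1s_2J(p)=\tE\big[\Psi(N_{I^c}+m_I-t)\,\varphi(T_{I^c}/s_2)\big]+o(1).
\end{equation}
Apply this to $u$ with $I=[S]$, for which $m_I=\sqrt S\,m(x)$. By Eq.~\ref{eq:params},
\begin{equation}\label{eq:Ju}
\lambda s_1s_2J(u)\ge c,\qquad\text{and}\qquad\lambda s_1s_2J(u)\to\varphi(0)^2\ \text{ if }\lambda\to\infty .
\end{equation}
Put $H=\sum_i(\sqrt{Sp_i}-1)^2=-2\sum_i(\sqrt{Sp_i}-1)$. The tangent bound at $x$ for the concave function $\ln\Phi$ gives
\begin{equation}\label{eq:Z}
\cZ(p)\le\cZ(u)\,e^{-x\varphi(x)H/2}.
\end{equation}

Let $p$ be a maximizer. By the inequalities of Markov and Jensen, $F_\infty(p,t)\le e^{-\lambda t}\EE e^{\lambda\|X\|_1}\le e^{-\lambda t}\cZ(p)$. Comparing with $F_\infty(u,t)$, we get $\cZ(p)\ge\sqrt{2\pi}J(u)\cZ(u)\ge\cZ(u)/S$. We prove that $\|p-u\|_1\to0$ in three ranges of $x$.
\begin{itemize}
\item If $x^2\le L$, then $x\varphi(x)\ge cS^{-1/2}$, and Eq.~\ref{eq:Z} gives $H\le C\sqrt S\,L$. So $\|p-u\|_1\le2\sqrt{H/S}\to0$.
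\item If $L\le x^2\le2L$, then $\sum_i\bPhi(\lambda\sqrt{p_i})\le-\sum_i\ln\Phi(\lambda\sqrt{p_i})\le2S\bPhi(x)+L$. For fixed $\gamma\in(0,1)$, the number of cells with $Sp_i\le(1-\gamma)^2$ is thus at most $(2S\bPhi(x)+L)/\bPhi((1-\gamma)x)=o(S)$. So $\sum_i(1/S-p_i)^+\to0$.
\item If $x^2\ge2L$, then $2L\le\tau\le(4-\eta)L$, because $\lambda\le t$. Since $F_\infty(p,t)\ge F_\infty(u,t)$, Thm.~\ref{thm:tail} applies.
\end{itemize}

Now let $I$ be regular. Maximality and Eq.~\ref{eq:Z} give $J(p)\ge J(u)$. By Eqs.~\ref{eq:J} and~\ref{eq:Ju}, $\tE\Psi(N_{I^c}+m_I-t)\ge c$. As $|d|\to\infty$, $\Psi(d)\to0$ uniformly in $\lambda\ge1$. This proves the claim on $N_{I^c}$.

For the claim on $T_{I^c}$, we may pass to a subsequence on which $\lambda$ is bounded or tends to infinity. In the first case, $\tE T_{I^c}^2\le C\,p(I^c)\to0$. In the second, Eqs.~\ref{eq:J} and~\ref{eq:Ju} give $\tE\varphi(T_{I^c}/s_2)\ge\varphi(0)-o(1)$. In both cases $T_{I^c}/s_2\to0$ in probability.\qed

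\subsection{Proof of Lem.~\ref{lem:average}}
Take a cell of a regular set, and any other cell of different mass. Label the two cells so that $p_1>p_2$. Remove them from the regular set and call the result $I$. Put $B=\{3,\dots,S\}$, $O=B\setminus I$, and
\[
r=\sqrt{p_1+p_2},\qquad\rho=(p_1-p_2)/r^2\in(0,1],\qquad y=\lambda r .
\]
Then $r^2\ge1/(2S)$, $r\to0$ and $y\le S$.

\textit{Step 1: concavity.} The $G_i$ are independent and symmetric, so $\tP(|T_{I'}|>z)\le2\tP(|T_{I^c}|>z)$ for every $I'\subseteq I^c$. Hence $T_O/s_2$, $G_1/s_2$ and $G_2/s_2$ tend to $0$ in probability. Also $\tE\big||G_i|-\lambda p_i\big|\le C\sqrt{p_i}\to0$ for $i=1,2$. It follows that
\begin{equation}\label{eq:pair}
\lambda r^2=o(s_2),\qquad\tP\big(|N_O+m_I-(t-\lambda r^2)|\le C\big)\ge c .
\end{equation}
The first relation implies $y\le r^{-4}$ for large $S$. Indeed, if $x\le1$ it gives $y\le1/r$. If $x>1$ it gives $r^2=o(S^{-1/2})$, so $y\le S\le r^{-4}$.

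Under $\tP$, the law of $(N_B,T_B)$ is $g(z,v)\,dz\,dv+\nu'$. Here $\nu'$ has mass at most $e^{-cS}$, and $g(z,v)=\tE f(z-N_O,v-T_O)$ is nonnegative and even in $v$. By Lem.~\ref{lem:llt}, uniformly in $(z,v)$,
\[
s_1s_2^3\,\partial_v^2g(z,v)=\varphi''(v/s_2)\;\tE\,\varphi\big((z-N_O-m_I)/s_1\big)+o(1).
\]
So $|\partial_v^2g|\le Cs_2^{-3}$ everywhere. By Eq.~\ref{eq:pair}, $\partial_v^2g\le-cs_2^{-3}$ when $|z-t+\lambda r^2|\le\frac14$ and $|v|\le s_2/2$. If $0\le a<w$ and $|w-y|\le\frac1{4r}$, then $ra\le\lambda r^2+\frac14\le s_2/2$. Since $\partial_vg(z,0)=0$, we conclude that
\begin{equation}\label{eq:concave}
-\partial_vg(t-rw,ra)\ge\frac{ra}{s_2^3}\Big(c-C\,\mathbf 1\big\{|w-y|>\tfrac1{4r}\big\}\Big)\qquad(0\le a<w).
\end{equation}

\textit{Step 2: the effect of averaging.} Under $\PP$, the variables $U=(G_1+G_2)/r$ and $U'=(G_1-G_2)/r$ are standard normal with correlation $\rho$, and $|G_1|+|G_2|=r\max(|U|,|U'|)$. Averaging $p_1$ and $p_2$ gives a vector $\bar p$ for which this correlation is $0$. Define $k(a,w)=0$ unless $0\le a<w$, and in that case
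\begin{align*}
k(a,w)&=\varphi(a)\big[\PP_\rho(|U'|<w\mid U=a)-\PP_0(|U'|<w\mid U=a)\big]\\
&=\varphi(a)\big[2\bPhi(z_0)-\bPhi(z_\rho)-\bPhi(z_{-\rho})\big],\qquad z_\theta=\frac{w-\theta a}{\sqrt{1-\theta^2}}\in(0,\infty].
\end{align*}
Conditioning on $T_{[S]}=0$ multiplies the law of $(G_i)_{i\in B}$ by $\sqrt{2\pi}\,r^{-1}\varphi(T_B/r)$ and sets $U=-T_B/r$. Subtracting the two probabilities of $\{\|X\|_1<t\}$, we obtain
\[
F_\infty(\bar p,t)-F_\infty(p,t)=\frac{\sqrt{2\pi}}r\;\EE\,k\Big(\frac{|T_B|}r,\frac{t-N_B}r\Big).
\]
After tilting, this is a positive multiple of
\begin{equation}\label{eq:Delta}
\Delta:=2r^2\int_0^\infty e^{yw}\int_0^wk(a,w)\,g(t-rw,ra)\,da\,dw+\Delta',\qquad|\Delta'|\le e^{-cS}\sup_{a,w}e^{yw}|k(a,w)|.
\end{equation}

\textit{Step 3: bounds on the kernel.} First,
\begin{equation}\label{eq:k}
|k(a,w)|\le C\rho^2(1+w)^3e^{-w^2/2}.
\end{equation}
To see this, note that $a^2+z_\theta^2\ge w^2$ by Cauchy--Schwarz. For $\rho\ge\frac12$, use $\bPhi(z)\le e^{-z^2/2}$. For $\rho\le\frac12$, the bracket in $k$ is a second difference in $\theta$, and $|\partial_\theta^2\bPhi(z_\theta)|\le C(1+w)^3\varphi(z_\theta)$ for $|\theta|\le\frac12$.

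Let $\phi_\theta$ be the standard bivariate normal density with correlation $\theta$. For $0\le a\le w$, the integral $K(a,w)=\int_0^ak(a',w)\,da'$ is half of the difference between the $\PP_\rho$- and $\PP_0$-probabilities of $\{|U|<a,|U'|<w\}$. The identity $\partial_\theta\phi_\theta=\partial_a\partial_w\phi_\theta$ of \citet{plackett} gives
\[
K(a,w)=\int_0^\rho\phi_\theta(a,w)\big(1-e^{-2\theta aw/(1-\theta^2)}\big)\,d\theta\ \ge0,
\]
which is \v Sid\'ak's inequality in dimension two. For $\theta\le\frac12$ and $1\le a<w$, the factor in parentheses is at least $\theta$. Moreover, $e^{yw}\phi_\theta(a,w)=e^{y^2/2}\phi_\theta(a-\theta y,w-y)$. Restricting to $\theta\le\rho/2$, $a-\theta y\in[1,2]$ and $w-y\in[3,4]$ yields
\begin{equation}\label{eq:main}
\iint_{0<a<w}e^{yw}\,a\,K(a,w)\,da\,dw\ge c\rho^2e^{y^2/2}.
\end{equation}
By Eq.~\ref{eq:k} and $y\le r^{-4}$, the part of this integral with $|w-y|>\frac1{4r}$ is at most
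\begin{equation}\label{eq:tails}
C\rho^2e^{y^2/2}\int_{|w-y|>1/(4r)}(1+|w|)^6e^{-(w-y)^2/2}dw\le C\rho^2e^{y^2/2}(1+y)^6e^{-1/(64r^2)}=o\big(\rho^2e^{y^2/2}\big).
\end{equation}

\textit{Step 4: conclusion.} Integrate by parts in $a$ in Eq.~\ref{eq:Delta}. The boundary term $K(w,w)\,g(t-rw,rw)$ is nonnegative, so the inner integral is at least $-r\int_0^wK(a,w)\,\partial_vg(t-rw,ra)\,da$. We bound this with Eqs.~\ref{eq:concave}, \ref{eq:main} and~\ref{eq:tails}, and we bound $\Delta'$ with Eq.~\ref{eq:k}. The result is
\[
\Delta\ge\rho^2e^{y^2/2}\big(c\,r^4s_2^{-3}-C(1+y)^3e^{-cS}\big).
\]
This is positive for large $S$, because $r^4s_2^{-3}\ge S^{-3}$ and $y\le S$.\qed

\subsection{Proof of Thm.~\ref{thm:exact}}
If (a) failed, there would be a sequence $S\to\infty$ with levels $t$ satisfying Eq.~\ref{eq:range} and maximizers $p\ne u$. Lems.~\ref{lem:local} and~\ref{lem:average} contradict their maximality.

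Part (b) follows from Thm.~\ref{thm:tail}, because a maximizer does at least as well as $p^\star$, and $p_1^\star=p_2^\star\ge\frac12-\frac1{4+\eta}>\frac14$.

For (c), fix $S\ge3$ and let $t\to\infty$. Since $\sigma^\transp X$ has variance $1-(\sigma^\transp p)^2$, a union bound gives $\limsup R_\infty(u,t)\le\PP(\sum_i\sigma_i=0)\le\frac38$. Now let $p$ have $S-2$ entries equal to $t^{-3/2}$, with the remaining mass split equally between the other two. Then $\min_it\sqrt{p_i}\to\infty$ and $Q_0(p,t)\to\frac12$. By Lem.~\ref{lem:lower}, $\liminf R_\infty(p,t)\ge\frac12$.\qed

\end{document}
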